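# What Simplicial Complex Neural Networks Can Count

Claude

*Autonomous unpublished manuscript*

**Abstract—** Simplicial complex neural networks fill the cliques of a graph and pass messages among the resulting simplices. We determine which patterns this allows them to count in graphs without input features. We work with the color refinement test that bounds these networks and that networks with injective updates attain. At order two, where the simplices are nodes, edges and triangles, the answer is complete. The test determines the number of homomorphisms from a pattern if and only if the pattern is chordal, is $K_4$-free, and has at most one asymmetric branch at each edge. For $K_4$-free patterns, the same criterion holds at every higher order. We also classify subgraph counts at order two and induced subgraph counts at every order. Unlike the Weisfeiler–Leman tests, the simplicial test of order at least two is not characterized by homomorphism counts from any class of graphs. For patterns with larger cliques we do not obtain a full classification, and we identify an obstacle: the countability of one explicit family is equivalent to the reconstruction conjecture for edge-colored graphs.

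**Index Terms—** Chordal graphs, color refinement, expressive power, graph reconstruction, homomorphism counts, simplicial complex.

## I. Introduction

Graph networks keep states on nodes, while simplicial networks [1], [2], [3] also keep states on edges, triangles and higher simplices. In the Simplicial Complex Neural (SCN) network of Wu et al. [1], the cliques of a graph are filled up to an order $s$, and each simplex aggregates from its faces and cofaces. The aim is to use *indirect information*, that is, relations that no single edge records. The experiments in [1] use $s=2$, and the theory bounds the filter norm and the generalization gap. Which indirect relations the network can detect is left open.

For graph networks, this question has an exact answer. Message passing is bounded by color refinement [4], [5], which determines the homomorphism counts of forests and is in turn determined by them [6], [7]. For simplicial networks, the natural guess is to replace forests by chordal graphs, which are built by gluing simplices in a tree-like way.

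A small example shows what goes wrong. Take an edge $uv$ and attach two gadgets. Each consists of a node $w$ adjacent to $u$ and $v$, and a node adjacent to $w$ and to one end of $uv$. If both gadgets use the same end, we obtain a *fan* of four triangles. Otherwise we obtain a *strip* of four triangles. An edge is an unordered pair. It can learn that it carries two lopsided gadgets, but it need not learn whether they lean the same way. The sum of the two homomorphism counts turns out to be countable at order two, while neither count is countable at any order.

We show that, at order two, this is the only obstruction beyond chordality and clique size. The contributions are as follows.

- We classify all patterns whose homomorphism counts are determined at order two, both for whole graphs and at individual nodes. For $K_4$-free patterns, raising the order adds nothing (Theorem 2 and Corollary 1).
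- We classify the countable subgraphs at order two and the countable induced subgraphs at every order (Corollaries 2 and 3).
- We prove that no class of graphs describes the simplicial test by homomorphism counts when $s\ge2$ (Theorem 3).
- We prove that the countability of cliques with triangles attached to their edges is equivalent to the edge-colored reconstruction conjecture (Theorem 4).

These are worst-case statements for clique complexes with unit weights and constant input features. The negative results apply to SCN itself, at any depth and width. The positive results concern the test, and hence networks with injective updates. For patterns containing $K_4$ at order three or more, our classification of homomorphism counts is partial.

Section II reviews earlier work. Section III defines the test and develops the main tool. Section IV contains the theorems and their proofs. Section V gives examples, and Section VI concludes.

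## II. Related Work

### A. Counting with Graph Networks

Dvořák [6] and Dell et al. [7] characterized the Weisfeiler–Leman tests by homomorphism counts from graphs of bounded treewidth. Neuen [9] and Lanzinger and Barceló [10] determined which counts these tests compute. Zhang et al. [8] proposed describing an architecture by such a class of patterns. Theorem 3 shows that this is impossible for simplicial networks.

Our Theorem 1 uses standard tools from this area: the construction of Cai et al. [11], its analysis by Roberson [12], and a product argument as in [10], [13]. These tools cannot separate one chordal pattern from another here, which is the task of Theorems 2 and 4.

### B. Counting with Higher-Order Networks

Bodnar et al. [3] introduced the simplicial test and showed that it is stronger than color refinement on nodes. Akbari et al. [17] gave logical characterizations of related tests. Homomorphism characterizations are known for refinement on hypergraphs [14] and for refinements that keep ordered tuples [15], [18]. The closest work is by Barceló et al. [16], who relate a refinement on *ordered* edges to chordal patterns of treewidth two. We know of no earlier classification for unordered simplices, which are what SCN uses.

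The reversal of a branch used below is Whitney's twist [19], and Lemma 7 is in the spirit of Harary and Palmer [20]. Our constructions of graphs from local coordinates resemble those for extending partial automorphisms [21], [22]. The reconstruction conjecture is surveyed in [23]. Its hypergraph version is false [24], and Cotta et al. [25] used it to design networks on node-deleted subgraphs.

## III. Methodology

### A. Notations

Graphs are finite and simple, and $\hom(F,G)$ counts homomorphisms from $F$ to $G$. Cliques may be empty, and a $p$-simplex is a clique of size $p+1$. A *facet* of a clique is obtained by removing one node, and a *cofacet* by adding one. We write $\deg(\sigma)$ for the number of cofacets of $\sigma$.

A graph is *chordal* if it has no induced cycle of length at least four. Equivalently, its nodes can be ordered so that the earlier neighbors $N^-(x)$ of each node $x$ form a clique. We fix such an ordering for each chordal pattern.

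We use two standard facts [26]. The categorical product satisfies $\hom(F,G\times H)=\hom(F,G)\hom(F,H)$. The functions $\hom(F,\cdot)$ for pairwise nonisomorphic $F$ are linearly independent.

### B. The Simplicial Test

**Definition 1:** A coloring $c$ of the cliques of size at most $s+1$ in two graphs $G,G'$ is *equitable* if the two empty cliques have the same color, and cliques of equal color have

1. the same size;
2. the same multiset of facet colors;
3. the same multiset of cofacet colors, when their size is at most $s$.

We write $G\equiv_sG'$ if such a coloring exists.

This is the fixed-point form of the statement that the test of [3] does not separate the clique complexes of order $s$. A graph parameter is *countable at order $s$* if it agrees on all pairs $G\equiv_sG'$. A pattern $F$ is countable if $\hom(F,\cdot)$ is.

Given an equitable coloring, call a function on cliques *known* if it is constant on color classes. Products of known functions are known. So are their sums over all faces, or all cofaces, of a given size, since each such face or coface is reached by the same number of chains. In particular, a known function has the same total on $G$ as on $G'$.

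The blocks of the SCN filter are built from incidence matrices $\mathbf A_{p,q}$, their transposes and degree matrices [1, (15)–(18)]. With unit weights and inputs that are constant on each order, every SCN representation is therefore known. Conversely, simplicial networks with injective updates and enough layers separate every inequivalent pair [3].

### C. Realizing Weighted Complexes by Graphs

A *weighted graph* $(H,\nu)$ gives each clique a positive rational weight, with $\nu(\emptyset)=1$. Two weighted graphs are *equivalent* if a coloring of all their cliques satisfies Definition 1 for all sizes, where a cofacet $\tau$ of $\sigma$ is counted with multiplicity $\nu(\tau)/\nu(\sigma)$. For chordal $F$, put

$$
\hom_\nu(F,H)=\sum_{\psi:F\to H}\ \prod_{x\in V(F)}\frac{\nu(\psi(N^-(x)\cup\{x\}))}{\nu(\psi(N^-(x)))}. \tag{1}
$$

The next lemma shows that ordinary graphs can simulate arbitrary weights.

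**Lemma 1:** If a chordal pattern $F$ is countable at some order, then $\hom_\nu(F,H)=\hom_{\nu'}(F,H')$ for all equivalent weighted graphs.

*Proof:* Let $V(H),V(H')\subseteq[n]$, and extend $\nu$ by $1$ to all other subsets of $[n]$. By induction on $|A|$, there are positive rationals $\rho_T$, indexed by nonempty $T\subseteq[n]$, such that

$$\prod_{T\subseteq A}\rho_T=\nu([n])/\nu([n]\setminus A)\qquad\text{for all }A\subseteq[n].$$

Dividing the equation for $[n]$ by that for $[n]\setminus\sigma$ gives $\nu(\sigma)=\prod_{T\cap\sigma\ne\emptyset}\rho_T$. Choose a positive integer $Q$ such that all $q_T=Q\rho_T$ are integers, for both $\nu$ and $\nu'$.

Define a graph $G$ with nodes $(x,(a_T)_{T\ni x})$, where $x\in V(H)$ and $a_T\in[q_T]$. Two nodes are adjacent if they lie over an edge of $H$ and agree in all common coordinates. A clique over $\sigma$ fixes exactly the coordinates $T$ that meet $\sigma$. Its number of extensions over a cofacet $\sigma\cup\{x\}$ is thus

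$$
\prod_{T\ni x,\ T\cap\sigma=\emptyset}q_T=Q^{2^{\,n-1-|\sigma|}}\,\frac{\nu(\sigma\cup\{x\})}{\nu(\sigma)}. \tag{2}
$$

Define $G'$ likewise, and give each clique the color of its projection. By (2), $G\equiv_sG'$ for every $s$. Lifting homomorphisms one node at a time gives $\hom(F,G)=\theta\hom_\nu(F,H)$, where $\theta>0$ depends only on $F$, $n$ and $Q$. The same holds for $G'$. ∎

The *profile* of a homomorphism $\psi$ is the multiset of colors $c(\psi(\rho))$, where $\rho$ ranges over the nonempty cliques of $F$.

**Lemma 2:** Let $F$ be chordal and countable at some order. If $H,H'$ have a coloring that is equitable for all sizes, then they receive equally many homomorphisms from $F$ of each profile.

*Proof:* Choose a positive rational $y_a$ for each color $a$, and put $\nu(\sigma)=\prod_{\emptyset\ne\rho\subseteq\sigma}y_{c(\rho)}$. This weight depends only on $c(\sigma)$, so the weighted graphs are equivalent. Each nonempty clique of $F$ has a unique last node, so the term of $\psi$ in (1) is $\prod_\rho y_{c(\psi(\rho))}$. Lemma 1 now gives an identity of polynomials in $y$. Compare coefficients. ∎

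## IV. Theoretical Analysis

We first show that countable patterns are chordal. We then decide which $K_4$-free chordal patterns are countable, draw the consequences, and turn to larger cliques.

### A. A Necessary Condition at Every Order

**Theorem 1:** Let $s\ge1$, let $F_1,\dots,F_k$ be pairwise nonisomorphic, and let all $\alpha_i\ne0$. If $\sum_i\alpha_i\hom(F_i,\cdot)$ is countable at order $s$, then every $F_i$ is chordal and $K_{s+2}$-free.

*Proof:* Suppose $C\subseteq V(F_1)$ induces a cycle of length at least four or a $K_{s+2}$. Fix $x_0\in C$. For $j\in\{0,1\}$, define a graph $G^j$ over $F_1$ as follows.

There is one node over each $x\notin C$. The nodes over $x\in C$ are the binary vectors indexed by the edges of $F_1[C]$ at $x$, with parity $j$ if $x=x_0$ and parity $0$ otherwise. Nodes over an edge $xy$ are adjacent, except when $x,y\in C$ and their coordinates at $xy$ differ.

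Let $\sigma\cup\{x\}$ be a clique of size at most $s+1$ with $x\in C\setminus\sigma$. Then $x$ has a neighbor in $C\setminus\sigma$, so one coordinate at $x$ remains free. Hence every clique over $\sigma$ has the same number of extensions over $x$, in both $G^0$ and $G^1$. For $x\notin C$ this number is one. Coloring cliques by their projections to $F_1\times H$ therefore shows that $G^0\times H\equiv_sG^1\times H$ for every graph $H$. It follows that

$$\sum_i\alpha_i\big(\hom(F_i,G^0)-\hom(F_i,G^1)\big)\hom(F_i,H)=0\qquad\text{for all }H.$$

Linear independence gives $\hom(F_1,G^0)=\hom(F_1,G^1)$.

However, the lifts of a homomorphism $F_1\to F_1$ to $G^1$ solve a linear system over $\mathbb F_2$, and its lifts to $G^0$ solve the associated homogeneous system. So there are never more lifts to $G^1$. The identity has none, since summing its parity equations gives $0=1$. Thus $\hom(F_1,G^1)<\hom(F_1,G^0)$, a contradiction. ∎

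### B. The Countable Patterns at Order Two

A *branch* of $F$ at an edge $uv$ is a component $P$ of $F-\{u,v\}$ that contains a neighbor of $u$ and a neighbor of $v$. It is *symmetric* if $F[P\cup\{u,v\}]$ has an automorphism exchanging $u$ and $v$. Components adjacent to only one of $u,v$ are called *one-sided* and are not branches.

**Theorem 2:** Let $s\ge2$ and let $F$ be $K_4$-free. Then $F$ is countable at order $s$ if and only if it is chordal and each of its edges has at most one asymmetric branch. At order two, no other patterns are countable.

### C. Proof of Theorem 2

Lemmas 3–5 prove sufficiency, and Lemmas 6 and 7 prove necessity. Throughout, $F$ is chordal and $K_4$-free.

We recall the structure of such graphs. Each block with at least three nodes is a 2-tree, so the incidence graph of its edges and triangles is a tree. The branches at $uv$ correspond to the triangles $uvw$, and we call $w$ the *apex* of its branch.

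For a triangle $uvw$, the *side* $X_{uv}$ consists of the edge $uv$ and all its branches except the one containing $w$. Its roots are ordered $(u,v)$, and $X_{vu}$ is its reversal. The type of a side is the multiset of ordered types of its branches. Moreover,

$$\text{the branch at }uv\text{ with apex }w\text{ is symmetric}\iff X_{uw}\cong X_{vw}. \tag{3}$$

The *decoration* of a block $B$ at $x\in B$ is the component of $x$ after the edges of $B$ are deleted, rooted at $x$. Let $m(B)$ be the number of nodes in a largest decoration of $B$. For distinct blocks $B,C$ of a connected graph,

$$m(B)\le m(C)\ \Longrightarrow\ \text{the decoration of }C\text{ containing }B\text{ is its unique largest}. \tag{4}$$

Indeed, each other decoration of $C$ lies strictly inside the decoration of $B$ that contains $C$.

**Lemma 3:** Let $a_1,a_2,a_3$ be known functions on nodes and $b_1,b_2,b_3$ known functions on edges. For an ordered triangle, put

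$$\Pi(x_1,x_2,x_3)=a_1(x_1)a_2(x_2)a_3(x_3)\,b_1(x_2x_3)b_2(x_1x_3)b_3(x_1x_2).$$

(i) The sum of $\Pi$ subject to $\{x_1,x_2\}=f$ is a known function of the edge $f$.

(ii) The sum of $\Pi$ subject to $x_1=x$ is a known function of the node $x$.

*Proof:* Let $f$ be an edge of a triangle $t$. The colors $c(t)$ and $c(f)$ determine the color of the node opposite $f$. Hence $c(t)$ determines the multiset of the three pairs (edge color, opposite node color), and $c(f)$ identifies the pair belonging to $f$. The contribution of $t$ in (i) is therefore a function of $c(t)$ and $c(f)$, which proves (i).

For the same reason, the sum over the two orderings of $t$ with $x_1$ opposite $f$ is a function $\Psi(t,f)$ of these two colors. The sum in (ii) equals

$$\sum_{t\ni x}\sum_{f\subset t}\Psi(t,f)-\sum_{f\ni x}\sum_{t\supset f}\Psi(t,f),$$

and both terms are known. ∎

Call $F$ *good* if each edge has at most one asymmetric branch.

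**Lemma 4:** Suppose $F$ is good and the branch at $uv$ with apex $w$ is symmetric. Then all branches in $X_{uw}$ and $X_{vw}$ are symmetric.

*Proof:* By (3), $X_{uw}\cong X_{vw}$. Suppose these sides contain an asymmetric branch. By goodness, the branch at $uw$ containing $v$ and the branch at $vw$ containing $u$ are symmetric. Applying (3) to each gives

$$X_{uw}\cong X_{uv}\cong X_{wv}\cong X_{wu}.$$

But a side with exactly one asymmetric branch is not isomorphic to its reversal. ∎

**Lemma 5:** A good pattern is countable at order two.

*Proof:* Counts multiply over components, so assume $F$ is connected and has an edge. Root its block tree at a block $B_0$ that minimizes $m$. By (4), each other block has a unique largest decoration, located at its node $r$ nearest to $B_0$.

We work upward from the leaves of the block tree. Consider $B\ne B_0$, and assume that the rooted counts of its decorations other than the one at $r$ are known. We show that the count of $B$ with these decorations, rooted at $r$, is known. This is immediate if $B$ is an edge, so let $B$ be a 2-tree.

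First, a symmetric branch that does not contain $r$ has a known count, independent of the order of its two ends. This follows by induction on its size. By Lemma 4, its two isomorphic sides have the same known count $b$. Its own count at an edge $xy$ is $\sum_z a(z)b(xz)b(yz)$, where $z$ ranges over common neighbors and $a$ counts the decoration at the apex. Lemma 3(i) applies.

Next, $B$ has a triangle $t^*$ whose three sides contain only symmetric branches. Start at any triangle. Whenever a side contains an asymmetric branch, move to the triangle of that branch. All other branches at the shared edge are symmetric, so the walk never turns back. It stops because it lies in a finite tree.

If $r\in t^*$, Lemma 3(ii) finishes the step. Otherwise $r$ lies in a symmetric branch at an edge $uv$ of $t^*$. The symmetry exchanges the two sides of this branch, and no other node of $B$ has a decoration isomorphic to that of $r$. Thus $r$ is the apex, and by Lemma 4 the two sides have the same known count $b$.

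Let $g(x,y)$ count the remaining branches at $uv$ together with the decorations at $u$ and $v$. By Lemma 3(i) applied to $t^*$, the function $g(x,y)+g(y,x)$ is known. The required count at a node $z$ is

$$\frac12\sum_{(x,y):\ xyz\text{ a triangle}}b(zx)\,b(zy)\,\big(g(x,y)+g(y,x)\big),$$

which is known by Lemma 3(ii).

Finally, all decorations of $B_0$ have known counts. The same argument shows that the count of $F$ rooted at a node of its triangle $t^*$, or at an end of $B_0$ if it is an edge, is known. Summing gives $\hom(F,\cdot)$. ∎

For necessity, fix an edge $e=uv$ and a set $\epsilon$ of its branches. An *$\epsilon$-rearrangement* of $F$ reverses the branches in $\epsilon$ and redistributes the one-sided components between $u$ and $v$ in any way.

**Lemma 6:** If $F$ is countable at some order, then for every $\epsilon$ some $\epsilon$-rearrangement is isomorphic to $F$.

*Proof:* Build $H_\epsilon$ from a cyclically oriented 4-cycle $Z$. On each arc, attach a fresh copy of every branch, against the arc if the branch is in $\epsilon$ and along it otherwise. At each node of $Z$, attach a fresh copy of every one-sided component. Add the other connected components of $F$ once.

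Give all nodes of $Z$ one color $\bullet$ and all its edges the color $e$. Color every other clique by the clique of $F$ that it copies. Each node of $Z$ plays the role of $u$ once and of $v$ once for every branch. Each edge of $Z$ carries one triangle from every branch. Every other nonempty clique has the facets and cofacets of its original. The coloring of $H_\emptyset$ and $H_\epsilon$ is therefore equitable for all sizes.

The natural embedding of $F$ in $H_\emptyset$ uses $\bullet$ twice and each other color of a nonempty clique once. By Lemma 2, some $\psi:F\to H_\epsilon$ has the same profile. The two nodes colored $\bullet$ are the ends of the edge colored $e$, so they go to adjacent nodes $a,b$ of $Z$. Hence $\psi$ is injective.

Every edge color is used, so the image contains exactly one whole copy of each component of $F-\{u,v\}$, with its attaching edges. These edges end in $\{a,b\}$. Thus all branch copies sit on $ab$, and each one-sided copy sits at $a$ or $b$. The image is an $\epsilon$-rearrangement isomorphic to $F$. ∎

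The isomorphism in Lemma 6 need not preserve $e$. The next lemma deals with this.

**Lemma 7:** If $e$ has two asymmetric branches, then for some $\epsilon$ no $\epsilon$-rearrangement is isomorphic to $F$.

*Proof:* The other connected components cancel, so assume $F$ is connected. Let $B$ be the block containing $e$, and let $B'$ be the corresponding block of a rearrangement $F'$. Label each node of a block by the isomorphism type of its decoration.

*Reduction to one block.* Suppose $F\cong F'$. In any block other than $B$, rearrangement changes only the decoration containing $B$, and does not change its size. Hence $m(B')=m(B)$. If no other block has this value, then $B\cong B'$ as labeled graphs.

Otherwise, by (4), each block with this value has a unique largest decoration, which contains all the other such blocks. Replace its label by a new symbol $\star$. The blocks with this value, other than $B$ and $B'$, are now labeled identically in $F$ and $F'$. Canceling them again gives $B\cong B'$.

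In either case, the labels of $B$ and $B'$ agree outside $\{u,v\}$, and two of those labels are equal exactly when the decorations are isomorphic. It remains to choose $\epsilon$ so that $B\not\cong B'$, whatever the labels of $u$ and $v$.

*An observation.* If a multiset of branches has two asymmetric members, some reversals make it differ both from itself and from its total reversal. To see this, it suffices to find two orientations that are inequivalent up to total reversal. If an asymmetric type occurs $k\ge2$ times up to reversal, use the multiplicities $(k,0)$ and $(k-1,1)$. Otherwise take any orientation and reverse exactly one asymmetric member.

*Choice of $\epsilon$.* All leaves of the edge–triangle tree of $B$ are edges, so this tree has a unique center. Reversing branches does not change the tree, and isomorphisms preserve its center. Root the tree there.

*Case 1: $e$ is the center.* An isomorphism preserves the multiset of branches at $e$ up to total reversal. The observation supplies $\epsilon$.

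*Case 2: neither $e$ nor its parent triangle is the center.* Every edge with this property has a canonical first end, namely the one on the parent edge of its parent triangle. Count the edges whose side away from the center, ordered in this way, is isomorphic to that of $e$.

The side of $e$ contains an asymmetric branch. Reversing it changes the ordered type of that side. Ancestors and descendants of $e$ have sides with different numbers of triangles, and the sides of all other edges are unchanged. The count therefore drops by one.

*Case 3: the parent triangle $uvw$ is the center.* If $X_{uv}$ has two asymmetric branches, the observation lets us change the multiset of the three sides taken up to reversal.

Otherwise $X=X_{uv}$ has exactly one asymmetric branch, and the branch containing $w$ is asymmetric. Put $\bar X=X_{vu}$, $Y=X_{uw}$ and $W=X_{vw}$. Then $X\not\cong\bar X$, and $Y\not\cong W$ by (3). Record at each corner of the triangle the two sides leaving it. Reversing the asymmetric branch of $X$ preserves the record at $w$ and replaces

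$$\{X,Y\},\ \{\bar X,W\}\qquad\text{by}\qquad\{\bar X,Y\},\ \{X,W\}.$$

Neither new record equals $\{X,Y\}$, so the multiset of records changes. ∎

*Proof of Theorem 2:* Theorem 1 forces chordality, and at order two it also excludes $K_4$. Lemmas 6 and 7 force goodness at any order. Lemma 5 gives the converse, since $\equiv_s$ implies $\equiv_2$ for $s\ge2$. ∎

### D. Node-Level Counts and Subgraph Counts

**Corollary 1:** Let $F$ be connected with root $r$. Its rooted homomorphism count is always known at order two if and only if $F$ is chordal, $K_4$-free and good, where the symmetry of a branch containing $r$ is now required to fix $r$.

*Proof:* Obtain $F^*$ by attaching $M>|V(F)|$ leaves to $r$. The stated condition is the condition of Theorem 2 for $F^*$. If the rooted count is always known, multiplying it by $\deg^M$ and summing shows that $F^*$ is countable. Conversely, in $F^*$ every block of $F$ has a unique largest decoration, the one containing $r$. The inductive step of Lemma 5 therefore applies to all these blocks. ∎

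A *quotient* of $F$ is a simple graph obtained by repeatedly identifying nonadjacent nodes. This includes $F$ itself.

**Corollary 2:** The number of subgraphs isomorphic to $F$ is countable at order two if and only if every quotient of $F$ is chordal and $K_4$-free.

*Proof:* The subgraph count is a linear combination of the homomorphism counts of all quotients, with nonzero coefficients [27]. Theorem 1 gives necessity.

For sufficiency, suppose a quotient has two asymmetric branches at $uv$, with apexes $w$ and $w'$. The first contains a node adjacent to $w$ and to one of $u,v$. Identifying that node with $w'$ creates a $K_4$. Hence all quotients are good, and Lemma 5 applies. ∎

**Corollary 3:** Let $s\ge1$ and let $F$ have $n$ nodes. Its induced subgraph count is countable at order $s$ if and only if $n\le s+1$ and the complement of $F$ has no two disjoint edges.

*Proof:* By inclusion–exclusion, the induced count is a linear combination of the subgraph counts of the $n$-node supergraphs of $F$. Isomorphic supergraphs have the same sign, so each occurs with nonzero coefficient in the homomorphism expansion. Theorem 1 applied to $K_n$ gives $n\le s+1$. It also excludes two disjoint nonedges, since $K_n$ minus two disjoint edges is not chordal.

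Conversely, the nonedges of each supergraph form a star or a triangle. In the first case the supergraph is $K_{n-1}$ plus a node of some degree $j$. Its count is proportional to

$$\sum_{|\sigma|=n-1}\ \sum_{\tau\subseteq\sigma,\ |\tau|=j}\big(\deg(\tau)-(n-1-j)\big).$$

In the second case its count is proportional to $\sum_{|\tau|=n-3}\binom{\deg(\tau)}3$. Both are totals of known functions on cliques. ∎

### E. No Class of Patterns Describes the Test

**Theorem 3:** For $s\ge2$, there is no class $\mathcal F$ of graphs such that $G\equiv_sG'$ holds exactly when $\hom(F,G)=\hom(F,G')$ for all $F\in\mathcal F$.

*Proof:* For an ordered edge $(x,y)$, put $f(x,y)=\sum_z\deg(\{x,z\})$, where $z$ ranges over the common neighbors of $x$ and $y$. For the fan and the strip of Section I,

$$\hom(F_{\rm fan},G)=\sum_{(x,y)}f(x,y)^2,\qquad \hom(F_{\rm strip},G)=\sum_{(x,y)}f(x,y)f(y,x). \tag{5}$$

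Their sum is $\sum_{\{x,y\}}(f(x,y)+f(y,x))^2$, which is countable by Lemma 3(i).

If $\mathcal F$ existed, then $G\equiv_sG'$ would imply $G\times H\equiv_sG'\times H$ for all $H$. Linear independence, used as in Theorem 1, would then make each of the two patterns countable. Both have an edge with two asymmetric branches, contradicting Theorem 2. ∎

### F. Larger Cliques and Graph Reconstruction

Let $\mathcal H$ be a multiset of nonempty proper subsets of $[r]$. Form $F_{\mathcal H}$ from $K_r$ by adding, for each $E\in\mathcal H$, a new node with neighborhood $E$. This pattern is chordal. If $\mathcal H$ is a multigraph, it is a clique with triangles attached to its edges.

The *deck* of a structure is the multiset of isomorphism types of its node-deleted substructures.

**Theorem 4:** The following statements are equivalent.

(a) Every edge-colored complete graph with at least three nodes is determined up to isomorphism by its deck.

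(b) For every $r\ge3$ and every multigraph $\mathcal H$ on $[r]$, the pattern $F_{\mathcal H}$ is countable at order $r-1$.

(c) Every such pattern is countable at some order.

Moreover, if $\mathcal H$ is a simple graph on $r\ge3$ nodes and $F_{\mathcal H}$ is countable at some order, then $\mathcal H$ is determined by its deck.

Statement (a) contains the Kelly–Ulam reconstruction conjecture as its two-color case.

### G. Proof of Theorem 4

A *labeling* assigns a nonnegative integer to each nonempty proper subset of $[r]$. Its restriction to $J$ keeps the labels of all subsets of $J$. Define the polynomial

$$p_{\mathcal H}(z)=\sum_{\pi\in S_r}\prod_{E\in\mathcal H}z(\pi E).$$

Placing $K_r$ first in (1) gives

$$
\hom_\nu(F_{\mathcal H},H)=\sum_{|\sigma|=r}\nu(\sigma)\,p_{\mathcal H}(d|_\sigma),\qquad
d(\tau)=\sum_{\tau'\text{ a cofacet of }\tau}\frac{\nu(\tau')}{\nu(\tau)}. \tag{6}
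$$

**Lemma 8:** If two labelings $z,z'$ have the same deck and $p_{\mathcal H}(z)\ne p_{\mathcal H}(z')$, then $F_{\mathcal H}$ is not countable at any order.

*Proof:* Choose $q$ larger than all labels, and identify $\{0,\dots,q-1\}$ with $\mathbb Z_q$. Let $H_0$ be the complete $r$-partite graph whose $i$th part consists of all maps $\phi_i$ from the proper subsets containing $i$ to $\mathbb Z_q$.

A clique occupying the parts $J$ carries the labeling $I\mapsto\sum_{i\in I}\phi_i(I)$ on the nonempty sets $I\subseteq J$ with $I\ne[r]$. When a node is added from a new part, every extension of this labeling arises equally often. The multiplicity depends only on $|J|$.

Let $\mu$ be the probability measure on $\mathbb Z_q$-valued labelings with

$$\mu(t)\ \propto\ 1+\#\{\pi\in S_r:\pi z=t\},$$

and define $\mu'$ from $z'$. Both measures are $S_r$-invariant. Since the decks agree, they have the same marginals on every proper $J$. For a clique $\sigma$ in the parts $J$, let $\nu(\sigma)$ be the $\mu$-probability of its labeling of $J$. Define $\nu'$ from $\mu'$.

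Color a clique of size less than $r$ by the isomorphism type of its labeling, and an $r$-clique by its deck. Colors determine facet colors. By $S_r$-invariance, they also determine the weighted numbers of cofacets of each color.

These numbers are the same for $\nu$ and $\nu'$. For cliques of size less than $r-1$, this follows from the equal marginals. For size $r-1$, it holds because the orbits of $z$ and $z'$ have the same color and contribute equal marginals. Thus $(H_0,\nu)$ and $(H_0,\nu')$ are equivalent.

Now add a node $o$ adjacent to all of $H_0$. For a positive integer $K$, put $\nu(\sigma\cup\{o\})=\nu(\sigma)(1+K\ell(\sigma))$, and likewise for $\nu'$. Here $\ell(\sigma)$ is the label of $\sigma$ itself, taken to be $0$ for sizes $0$ and $r$. Give $\sigma\cup\{o\}$ the color $(c(\sigma),o)$. Since $\ell(\sigma)$ depends only on $c(\sigma)$, the enlarged weighted graphs are equivalent.

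Consider their counts in (6). The function $d$ is the same for both, and so are the weights of the $r$-cliques containing $o$. On an $r$-clique of $H_0$ with labeling $t$, it has the form $d^t=Kt+O(1)$ as $K\to\infty$. The difference of the two counts is therefore a positive multiple of

$$p_{\mathcal H}(d^z)-p_{\mathcal H}(d^{z'})=K^{|\mathcal H|}\big(p_{\mathcal H}(z)-p_{\mathcal H}(z')+o(1)\big).$$

This is nonzero for large $K$. Lemma 1 completes the proof. ∎

*Proof of Theorem 4:* Assume (a), and take an equitable coloring of order $r-1\ge2$. Label each edge by its known value $\deg$. By (a) and induction on size, the color of a clique determines its edge-labeled isomorphism type. With unit weights, each term of (6) is then known. This proves (b), which implies (c).

If (a) fails, encode a counterexample by labelings $z,z'$ supported on pairs. The polynomials $p_{\mathcal H}$ for multigraphs $\mathcal H$ span the $S_r$-invariant polynomials in the pair variables. Invariants of a finite group separate its orbits, so one of them separates $z$ from $z'$. Lemma 8 refutes (c).

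Finally, let $\mathcal H$ be simple, and suppose a nonisomorphic graph $\mathcal H'$ has the same deck. The two graphs have equally many edges. Hence $p_{\mathcal H}$ is positive on the edge indicator of $\mathcal H$ and zero on that of $\mathcal H'$, and Lemma 8 applies. ∎

## V. Examples

### A. Countable Patterns

Theorem 2 covers forests, any number of triangles sharing an edge, and a triangle with a further triangle on each side. Long chains of triangles are costly. By Lemma 4, a symmetric branch of a good pattern with a descending chain of $h$ triangles contains at least $2^h-1$ triangles. Thus, in a countable $K_4$-free pattern on $n$ nodes, any two triangles of one block are joined by a chain of at most $2\log_2n+1$ triangles.

### B. A Pair of Graphs on Twenty Nodes

Apply the construction of Lemma 6 to the fan, and reverse one of its two gadgets. This gives two 20-node graphs that are equivalent at every order. On each edge of the central 4-cycle, the two values of $f$ in (5) are $(4,2)$ in the first graph and $(3,3)$ in the second. All other edges contribute equally. The homomorphism counts of the fan differ by $4(20-18)=8$.

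### C. An Unconditional Failure of Reconstruction

On $[4]$, let $z$ be the indicator of $\{12,34,123,124\}$ and $z'$ the indicator of $\{12,34,123,134\}$. In both labelings, each triple contains one marked pair and two triples are marked, so the decks agree. For $\mathcal H=\{12,123,124\}$, we have $p_{\mathcal H}(z)>0=p_{\mathcal H}(z')$. By Lemma 8, the seven-node chordal pattern $F_{\mathcal H}$ is not countable at any order.

### D. Graphs Whose Neighbors Have Distinct Colors

The failures on chordal patterns require adjacent nodes of equal color. If adjacent nodes always have different colors, the color of a clique determines the color of each face, indexed by its node colors. A chordal $K_{s+2}$-free pattern can then be counted one node at a time from the numbers of cofacets. Input features that separate adjacent nodes therefore remove the obstructions in Theorems 2 and 4.

## VI. Conclusion

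On featureless graphs, the simplicial test of order two counts homomorphisms from exactly the $K_4$-free chordal patterns with at most one asymmetric branch per edge. The missing chordal counts depend on the relative orientation of branches at a shared edge, and higher simplices do not restore them. The same loss prevents any class of patterns from describing the test at order two or above.

The classification of patterns containing $K_4$ remains open at higher orders. Theorem 4 shows that deciding whether all cliques with attached triangles are countable would settle the edge-colored reconstruction conjecture.
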